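# Optimal Tightness of Deterministic Uncertainty Bellman Equations via Indistinguishable Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty Bellman equations bound the posterior variance of values by passing one number per state backward in time. Zhou, Li and Wang tightened the original equation, and we determine how far such tightening can go. We consider MDPs with $H\ge3$ layers of $n\ge 2$ states and posteriors that are independent across states. We allow any deterministic backward recursion that stores $k$ numbers per state and is continuous in the policy. For $2\le k\le n$, the best worst-case ratio between a guaranteed upper bound and the true variance is
$$\big(\Theta(n/k)\big)^{\lfloor (H-1)/2\rfloor}.$$
The lower bound holds for one fixed ensemble of deterministic models, with only the policy varying. An analogous bound holds without continuity when each state stores $b$ bits. We give an explicit equation that attains the rate, and a scalar equation with ratio at most $(64n)^{(H-1)/2}$, whereas the earlier upper bounds have no finite ratio. Exactness has a sharp threshold in this class: $n+1$ numbers per state suffice, while $n$ numbers force a ratio exponential in $H$.

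## 1 Introduction

Model-based reinforcement learning uses the posterior variance of values to direct exploration and to restrain policy updates. The uncertainty Bellman equation (UBE) of O'Donoghue et al. [1] bounds this variance at about the cost of policy evaluation. Zhou, Li and Wang [2] derived a tighter equation of the same form and built their algorithm POMBU on it. However, neither bound comes with a guarantee on how much it overestimates.

The best subsequent result is due to Luis et al. [3, 4], who identified the gap in [2] and gave an equation solved by the exact variance. Its local term depends on the joint distribution of the next values, which they estimate from an ensemble of value functions. This leaves open what a recursion can guarantee from the numbers that it propagates itself. Other work explains why dependence between values matters [5] and why restricted value posteriors are biased [6]. Rowland et al. [7] ask which statistics obey a closed Bellman recursion, but for the return in a known MDP. To our knowledge, no lower bound on the approximation ratio of general uncertainty recursions was known.

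We treat a recursion as a protocol in which each state sends a short message to earlier states. The hard task for such a protocol is to estimate the Euclidean norm of an average of probability vectors. Deterministic norm estimation has been studied for linear sketches [8] and for data streams, where Chakrabarti and Kale [9] showed that approximating the squared norm within a factor $\alpha$ takes roughly $\Omega(n/\alpha^2)$ bits. We borrow the idea of confusing a concentrated input with a dispersed one. A trade-off of the shape $n/\alpha^2$ would give only half of our exponent, so we prove one of the shape $n/\alpha$.

We obtain three results for layered MDPs with posteriors that are independent across states. Let $L=\lfloor (H-1)/2\rfloor$.

First, every deterministic, continuous backward recursion with $k$ numbers per state has worst-case ratio at least $(n/(28(k+1)))^L$. The recursion may be nonlinear and may use a different rule at each state.

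Second, such a recursion can be exact if and only if $k\ge n+1$. For $k\le n$, its ratio is at least $(3/2)^L$.

Third, we construct equations that match the lower bound up to the constant in the base. They do so for all $2\le k\le n$, and for $k=1$ when $H$ is odd.

## 2 Background

We use the setting of [2]. A finite-horizon MDP $\mathcal M$ with bounded rewards and finitely many actions is drawn from a posterior. We write $\mathbb E$ and $\mathbb D$ for the posterior expectation and variance, and $\bar X=\mathbb E[X]$. The Euclidean norm is $\|\cdot\|$, and $e_i$ is the $i$th unit vector. For $A\subseteq[n]=\{1,\dots,n\}$, the set $\Delta_A$ consists of the probability vectors supported on $A$.

**Assumption 1.** *The states form $H\ge3$ layers of $n\ge2$ states. Each transition enters the next layer or ends the episode.*

This is the layered form of the acyclicity assumption in [1, 2]. We index each layer by $[n]$.

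**Assumption 2.** *The rewards and transitions of different states are mutually independent under the posterior.*

This is the independence assumption of [2]. It holds when a member of a model ensemble is drawn separately for each state.

Given a policy $\pi$, let $R^h_s$ and $P^h_s\in\mathbb R^n_+$ be the reward and transition vector of state $s$ in layer $h$, averaged over the action. Both are random, and the entries of $P^h_s$ sum to at most one. The values satisfy
$$V^h_s=R^h_s+P^h_s\cdot V^{h+1},\qquad V^{H+1}=0 .$$
We want to bound $v^h_s=\mathbb D[V^h_s]$. Following [2], the local uncertainty is
$$u^h_s=\mathbb D\big[R^h_s+P^h_s\cdot\bar V^{h+1}\big].$$

## 3 Limits of Uncertainty Estimation

In this section, we define the class of recursions and state the lower bounds. The proofs are in Appendix A.1–A.4.

### 3.1 Bellman-Style Schemes

The *local data* of a state are its action distribution and the full posterior law of its rewards and transitions.

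**Definition 1.** A *scheme* processes the layers in the order $h=H,\dots,1$. Each state $s$ of layer $h$ computes a message and an estimate $\hat U^h_s$. Both are deterministic functions of the local data of $s$ and of the messages and mean values of all states in later layers. The functions may depend on $n,H,h$ and $s$.

- A *continuous $k$-scheme* has messages in $\mathbb R^k$. Each message is continuous in the action distribution of its state when the other arguments are fixed.
- A *$b$-bit scheme* has messages in $\{0,1\}^b$, with no regularity requirement.

The *ratio* of a scheme on a class of posteriors and policies is the least $\rho$ such that
$$v^h_s\le \hat U^h_s\le\rho\, v^h_s$$
at every state of every instance. It is infinite if no such $\rho$ exists. When no class is named, we mean all instances satisfying Assumptions 1 and 2.

Some regularity is necessary for real messages, because one real number can encode arbitrarily many. Continuity is the usual condition in nonlinear approximation [10].

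The definition also covers Q-values. The value $Q^h_{sa}$ equals $V^h_s$ when the policy at that state is changed to select $a$, so our upper bounds apply to Q-values with the same ratio. The worst-case lower bounds apply too: in each pair of instances that we construct, give the queried state a single action with its averaged transition vector.

The equations of [1] and [2] are continuous $1$-schemes, whose message is the policy average of their bounds. Their ratio is infinite. If a state moves with known probability $\varepsilon$ to a state with reward variance one, and otherwise terminates, both report $\varepsilon$, while the variance is $\varepsilon^2$.

### 3.2 Lower Bound of Overestimation

First, we show that a short message cannot separate a small random set of successors from any large set. Let $f$ be a map on a set of probability vectors in $\mathbb R^n$. Call $T\subseteq[n]$ *large* if $|T|\ge 3n/4$. Call $A\subseteq[n]$ a *$\beta$-net* for $f$ if, for every large $T$, there are $p,q$ in the domain with
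$$f(p)=f(q),\qquad p(A)\ge\beta,\qquad q(T)=1 .$$
We consider two cases.

- **(C)** $f:\Delta_{[n]}\to\mathbb R^k$ is continuous, with $k\ge1$. Set $N=4(k+1)$ and $\beta=1$.
- **(B)** $f$ takes at most $2^b$ values on the probability vectors whose entries are multiples of $1/N$. Here $N=3(b+1)$ and $\beta=1/4$.

**Lemma 1.** *In either case, $N$ independent uniform samples from $[n]$ form a $\beta$-net for $f$ with probability at least $1/2$.*

The proof uses the double sampling argument behind the $\varepsilon$-net theorem [11]. Our nets are sets of $O(k)$ or $O(b)$ vertices of the simplex. They differ from the topological weak nets of [12], which are points in the target space.

Next, we apply Lemma 1 to all states of a layer at once.

**Lemma 2.** *Let $f_1,\dots,f_n$ all satisfy (C), or all satisfy (B). There are a nonempty $J\subseteq[n]$ and vectors $p_s,q_s$ with $f_s(p_s)=f_s(q_s)$ for $s\in J$, whose averages $p_J,q_J$ over $J$ satisfy*
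$$\|p_J\|^2\ge\beta^2/N,\qquad \|q_J\|^2\le 6/n .$$

Thus the same messages can come from states that share a few successors and from states that spread over the whole layer.

We now define a posterior $\mathcal P_{n,H}$ that repeats this ambiguity. The action set is $[n]$.

- In layer $H$, each state has an independent uniform $\pm1$ reward, shared by its actions. All other rewards are zero.
- Layers $H-1,H-3,\dots$ are *mixing layers*. Action $i$ leads to state $i$ of the next layer.
- Layers $H-2,H-4,\dots$ are *gate layers*. Each state is open with posterior probability $\delta=1/(n+1)$. At an open state, action $i$ leads to state $i$. At a closed state, every action terminates.

This is an ensemble of $2(n+1)$ deterministic models, sampled independently at each state.

**Theorem 1.** *Fix the posterior $\mathcal P_{n,H}$ and let the policy vary. Every continuous $k$-scheme has ratio at least*
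$$\left(\frac{n}{28(k+1)}\right)^{L}.$$
*Every $b$-bit scheme has ratio at least $\big(n/(336(b+1))\big)^L$, even on policies whose nonzero probabilities are at least $1/n$.*

The scheme may be designed for this particular posterior. The obstruction therefore persists when a fixed ensemble is reused across policy updates, as in the inner loop of POMBU.

Theorem 1 gives nothing when $k$ is close to $n$. The next theorem settles that range.

**Theorem 2.** *Under Assumptions 1 and 2, some continuous $(n+1)$-scheme has ratio $1$. Every continuous $k$-scheme with $k\le n$ has ratio at least $(3/2)^L$.*

In particular, evaluating the exact equation of [3] by a continuous scheme requires $n+1$ numbers per state in the worst case.

## 4 Optimal Uncertainty Estimation

In this section, we construct schemes that match Theorem 1. The proofs are in Appendix A.5–A.7.

For $p\in\mathbb R^n_+$, write $D_h(p)=\mathbb D[p\cdot V^h]$ and $p\bar P^h=\sum_s p_s\bar P^h_s$. Both constructions approximate the quadratic form $D_h$ on nonnegative vectors.

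**Lemma 3.** *Under Assumptions 1 and 2,*
$$v^h_s=u^h_s+\mathbb E\big[D_{h+1}(P^h_s)\big],\tag{1}$$
*and for every $p\in\mathbb R^n_+$,*
$$\max\Big\{\sum_s p_s^2v^h_s,\;D_{h+1}(p\bar P^h)\Big\}\le D_h(p)\le\sum_s p_s^2v^h_s+D_{h+1}(p\bar P^h).\tag{2}$$

Identity (1) is the total variance step in the proof of Lemma 1 of [2], before Jensen's inequality is applied.

### 4.1 Scalar Equation

Each state stores one number $W^h_s$, with $W^{H+1}=0$. Define
$$\Phi_h(p)=\sum_t p_t^2W^h_t+\frac1{\sqrt n}\Big(\sum_t p_t\sqrt{W^h_t}\Big)^2$$
and
$$\hat U^h_s=u^h_s+\mathbb E\big[\Phi_{h+1}(P^h_s)\big],\qquad W^h_s=\hat U^h_s+\sqrt n\,\Phi_{h+1}(\bar P^h_s).\tag{3}$$
The last term of (3) inflates the part of the variance that may be shared with other states. In exchange, $\Phi_h$ can discount the worst case of perfect correlation by $\sqrt n$.

**Theorem 3.** *Under Assumptions 1 and 2, equation (3) is a continuous $1$-scheme with ratio at most $(64n)^{(H-1)/2}$.*

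For odd $H$, the best scalar ratio therefore lies between $(n/56)^L$ and $(64n)^L$. For even $H$, our upper bound has one further factor $8\sqrt n$.

### 4.2 Vector Equation

Let $2\le k\le n$. Split $[n]$ into $k-1$ blocks of size at most $m=\lceil n/(k-1)\rceil$, and let $B(t)$ be the block containing $t$. Each state stores $\sigma^h_s\ge0$ and $z^h_s\in\mathbb R_+^{k-1}$, both zero for $h=H+1$. Define
$$\Psi_h(p)=\sum_t\big(p_t\sigma^h_t\big)^2+\Big\|\sum_t p_tz^h_t\Big\|^2$$
and
$$z^h_s=\sum_t\bar P^h_{st}\big(z^{h+1}_t+\sigma^{h+1}_te_{B(t)}\big),\qquad \hat U^h_s=(\sigma^h_s)^2=u^h_s+\mathbb E\big[\Psi_{h+1}(P^h_s)\big].\tag{4}$$
The vector $z$ is a successor feature [13] of the mean MDP. It records how much uncertainty the agent will meet in each block.

**Theorem 4.** *Under Assumptions 1 and 2, equation (4) is a continuous $k$-scheme with ratio at most $(16m)^L$. Consequently, for $2\le k\le n$, the infimum $\rho^*$ of the ratios of continuous $k$-schemes satisfies*
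$$\max\Big\{\frac32,\frac{n}{42k}\Big\}^{L}\le\rho^*\le\Big(\frac{48n}{k}\Big)^{L}.$$

### 4.3 Discussion

**Computational Cost.** With $K$ deterministic models and action set $\mathcal A$, equation (3) takes $O(K|\mathcal A|)$ operations per state, the same order as the equation of [2]. Equation (4) takes $O(kK|\mathcal A|)$.

**Beta Posteriors.** The exponential loss is not specific to ensembles. Suppose that every uncertain transition has two outcomes and a Beta posterior. Continuous $k$-schemes still have ratio at least $(n/(36(k+1)))^{\lfloor H/3\rfloor}$ (Appendix B.1).

**Finite Precision.** On the instances in the second part of Theorem 1, equation (4) can be run with $O(\log(nH))$ bits per entry (Appendix B.2). The bound for bits is thus tight there up to a logarithmic factor in the base, provided that $b\le n$ and that $b$ bits hold at least two entries.

**Scope.** Our bounds concern worst-case relative error. The variances in the hard instances are exponentially small in $H$. This is unavoidable with bounded rewards, since $(HR_{\max})^2$ is always a valid estimate. The lower bounds do not cover randomized estimators or algorithms with additional forward passes, and they make no claim about regret.

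## 5 Conclusion

For layered MDPs with independent posteriors, we determined the best worst-case ratio of continuous deterministic uncertainty recursions with $2\le k\le n$ numbers per state, up to the constant in the base. The scalar bound of [2] can be improved to a finite ratio at the same cost. However, every recursion in this class that stores at most $n$ numbers per state loses a factor exponential in the horizon. A natural next question is which conditions on learned models rule out this loss.

# Appendix

Appendix A proves the lemmas and theorems. Appendix B proves the two extensions stated in Section 4.3.

## A Proof

We use four classical results.

- **Borsuk–Ulam** [14]. A continuous map from the unit sphere of any norm on $\mathbb R^{n+1}$ to $\mathbb R^n$ takes equal values at some pair $x,-x$.
- **Topological Radon** [15]. Under a continuous map from a simplex with $k+2$ vertices to $\mathbb R^k$, some two disjoint faces have intersecting images.
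- **Sauer–Shelah** [16]. Let $1\le d\le M$. A family of subsets of $[M]$ that shatters no set of size $d+1$ has at most $(eM/d)^d$ members.
- **Bounded differences** [17]. Let $g$ be a function of $N$ independent variables that changes by at most one when one variable changes. For $t\ge0$, each of $\Pr\{g\ge\mathbb Eg+t\}$ and $\Pr\{g\le\mathbb Eg-t\}$ is at most $e^{-2t^2/N}$.

### A.1 Proof of Lemma 1

Let $x,z$ be independent and uniform in $[n]^N$, and let $A(x)$ be the set of entries of $x$. Call $x$ *bad* if $A(x)$ is not a $\beta$-net. For each bad $x$, fix a large set $T(x)$ that witnesses the failure. Let $\mathcal E$ be the event that $x$ is bad and $A(z)\subseteq T(x)$. Then
$$\Pr\{x\text{ is bad}\}\le(4/3)^N\Pr(\mathcal E).\tag{5}$$

**Case (C).** Put $d=k+1\ge2$, so that $N=4d$. Call $A,A'\subseteq[n]$ *separated* if $f(\Delta_A)\cap f(\Delta_{A'})=\emptyset$. On $\mathcal E$, the sets $A(x)$ and $A(z)$ are separated.

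For $w\in[n]^{2N}$, let $\mathcal F_w$ consist of the sets $I\subseteq[2N]$ for which $\{w_i:i\in I\}$ and $\{w_i:i\notin I\}$ are separated. Take any $G\subseteq[2N]$ of size $k+2$, and apply the topological Radon theorem to
$$(t_i)_{i\in G}\mapsto f\Big(\sum_{i\in G}t_ie_{w_i}\Big).$$
We obtain disjoint $G_1,G_2\subseteq G$ whose faces have intersecting images. No $I\in\mathcal F_w$ can satisfy $I\cap G=G_1$, so $G$ is not shattered. Hence $|\mathcal F_w|\le(8e)^d$.

The pair $(x,z)$ can be generated by drawing a uniform $w$ and splitting its positions along a uniform $N$-subset of $[2N]$. Since $\binom{2N}{N}\ge4^N/(2\sqrt N)$, we get $\Pr(\mathcal E)\le2\sqrt N(8e)^d4^{-N}$. By (5),
$$\Pr\{x\text{ is bad}\}\le4\sqrt d\,(8e/81)^d .$$
The right side is below $0.41$ at $d=2$ and decreases in $d$.

**Case (B).** Let $\mu$ be the uniform measure on $[n]^N$. If $E,F\subseteq[n]^N$ are at Hamming distance at least $t$, then
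$$\mu(E)\mu(F)\le e^{-t^2/N}.\tag{6}$$
To see this for nonempty $F$, let $a$ be the mean distance to $F$. Bounded differences gives $\mu(F)\le e^{-2a^2/N}$ and $\mu(E)\le e^{-2(t-a)_+^2/N}$, and $a^2+(t-a)_+^2\ge t^2/2$.

For $y\in[n]^N$, let $\varphi(y)$ be the value of $f$ at the empirical distribution of $y$. Suppose that $\mathcal E$ occurs and $\varphi(y)=\varphi(z)$. The empirical distribution of $z$ is supported on $T(x)$, so fewer than $N/4$ entries of $y$ lie in $A(x)$. Thus $x$ is at distance more than $3N/4$ from the fiber of $\varphi$ that contains $z$.

Summing (6) over the at most $2^b$ fibers gives $\Pr(\mathcal E)\le2^be^{-9N/16}$. Since $(\frac43e^{-9/16})^3<\frac12$ and $N=3(b+1)$, inequality (5) gives $\Pr\{x\text{ is bad}\}\le1/2$. ∎

### A.2 Proof of Lemma 2

By Lemma 1 and averaging, some set $A$ with $|A|\le N$ is a $\beta$-net for at least $n/2$ of the maps. Let $J$ index these maps, and put $r=|J|$.

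We choose the pairs $(p_s,q_s)$ one at a time. Let $y_t$ be the sum of the first $t$ vectors $q_s$, with $y_0=0$. Its entries are nonnegative and sum to $t$, so
$$T=\{i:y_t(i)\le4t/n\}$$
is large. For the next $s\in J$, the net property gives $p_s,q_s$ with $f_s(p_s)=f_s(q_s)$, $p_s(A)\ge\beta$ and $q_s(T)=1$. Then
$$\|y_{t+1}\|^2=\|y_t\|^2+2y_t\cdot q_s+\|q_s\|^2\le\|y_t\|^2+8t/n+1 .$$
Summing over $t<r$ gives $\|y_r\|^2\le4r^2/n+r$. Hence $\|q_J\|^2\le4/n+1/r\le6/n$.

Finally, $p_J(A)\ge\beta$, so Cauchy–Schwarz gives $\|p_J\|^2\ge\beta^2/N$. ∎

### A.3 Proof of Theorem 1

Fix a scheme and put $g=n\beta^2/(7N)$. This equals $n/(28(k+1))$ in case (C) and $n/(336(b+1))$ in case (B). We may assume $g>1$, and hence $N\le n$. All mean values are zero under every policy, so they carry no information.

Call layer $h$ *$\lambda$-ambiguous* if there are two policies $\pi^+,\pi^-$ with the following properties.

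1. They agree in layer $h$ and produce the same messages in all layers $h,\dots,H$.
2. Under $\pi^\pm$, the covariance matrix of $V^h$ is $c^\pm(\mathrm{Id}+\theta\mathbf 1\mathbf 1^\top)$. Here $\theta\in[0,\delta/(1-\delta)]$ is common to both policies, $c^+>0$, and $c^+\ge\lambda c^-$.

A state in such a layer gets the same estimate under both policies. If the ratio $\rho$ is finite, then
$$c^+(1+\theta)\le\hat U^h_s\le\rho\, c^-(1+\theta),$$
so $\rho\ge\lambda$.

Layer $H$ is $1$-ambiguous, with $\theta=0$. It remains to show that if $h=H-2j\ge3$ is $\lambda$-ambiguous, then $h-2$ is $g\lambda$-ambiguous.

**Mixing layer.** Let $f_s(p)$ be the message of state $s$ in layer $h-1$ when its action distribution is $p$. By property 1, this is the same function under both policies. Apply Lemma 2. At each $s\in J$, let $\pi^+$ use $p_s$ and let $\pi^-$ use $q_s$. At the other states, let both select action $1$. The messages in layer $h-1$ then agree.

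**Gate layer.** At every state of layer $h-2$, let both policies be uniform on $J$. Property 1 now holds for this layer. Its values are $\xi_iX^\pm$, where
$$X^+=p_J\cdot V^h,\qquad X^-=q_J\cdot V^h,$$
and the $\xi_i$ are Bernoulli$(\delta)$ variables, independent of each other and of $X^\pm$. Since $X^\pm$ has mean zero, the covariance matrix of the layer is
$$\delta(1-\delta)\,\mathbb D[X^\pm]\Big(\mathrm{Id}+\frac{\delta}{1-\delta}\mathbf 1\mathbf 1^\top\Big).\tag{7}$$
Because $\theta\le\delta/(1-\delta)=1/n$, Lemma 2 gives
$$\mathbb D[X^+]=c^+(\|p_J\|^2+\theta)\ge\frac{c^+\beta^2}{N},\qquad \mathbb D[X^-]=c^-(\|q_J\|^2+\theta)\le\frac{7c^-}{n}.$$
This proves property 2 with $g\lambda$ in place of $\lambda$.

After $L$ steps, layer $H-2L\ge1$ is $g^L$-ambiguous. In case (B), every probability that we used is a multiple of $1/N$ or of $1/|J|$, so each nonzero one is at least $1/n$. ∎

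### A.4 Proof of Theorem 2

**Exact scheme.** Let $C^h$ be the covariance matrix of $V^h$. State $s$ sends $v^h_s$ and $y_s=(C^{h+1})^{1/2}\bar P^h_s\in\mathbb R^n$. By (1), both can be computed from $C^{h+1}$, $\bar V^{h+1}$ and the local data, and both are continuous in the action distribution. By (9) in Appendix A.5, $C^h_{st}=y_s\cdot y_t$ for $s\ne t$. Hence the messages determine $C^h$, and the recursion continues.

**Lower bound.** Modify $\mathcal P_{n,H}$ by setting $\delta=1/(100n+1)$. Put $\eta=1/100$, and give each mixing state $s$ the following $n+2$ actions.

- Action $i\in[n]$ leads to state $i$ with known probability $\eta$, and otherwise terminates.
- Action $0$ leads to state $1$ if $\zeta_s=1$, and otherwise terminates. Under the posterior, $\zeta_s$ is Bernoulli$(\eta^2)$.
- One further action always terminates.

An action distribution is described by $x=(x_0,x')\in\mathbb R_+\times\mathbb R^n_+$ with $\|x\|_1\le1$. Its transition vector is $\eta x'+x_0\zeta_se_1$. Mean values are still zero. We repeat the induction of Appendix A.3 with $g=3/2$.

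Let layer $h$ be $\lambda$-ambiguous. Suppose that all states in layer $h-2$ put weights $a_1,a_2$ on actions $1,2$, where $a_1+a_2=1$. Suppose also that mixing states $1,2$ use $x^{(1)},x^{(2)}$. Put
$$y=a_1x'^{(1)}+a_2x'^{(2)},\qquad r_s=a_sx_0^{(s)},\qquad \Gamma=\|y\|^2+r_1^2+r_2^2 .$$
Then (7) holds with $X=Y\cdot V^h$, where $Y=\eta y+(r_1\zeta_1+r_2\zeta_2)e_1$ is independent of $V^h$. We have
$$\eta^{-2}\,\mathbb E\|Y\|^2=\Gamma+2\eta y_1(r_1+r_2)+2\eta^2r_1r_2\in[\Gamma,(1+2\eta)\Gamma].$$
Moreover, $\mathbb D[X]=c^\pm\,\mathbb E[\|Y\|^2+\theta\|Y\|_1^2]$ and $\theta\|Y\|_1^2\le n\theta\|Y\|^2\le\|Y\|^2/100$. Therefore
$$c^\pm\eta^2\Gamma\le\mathbb D[X]\le1.0302\,c^\pm\eta^2\Gamma.\tag{8}$$
Since $1.55/1.0302>3/2$, it suffices to find two choices with the same weights $a_1,a_2$ and the same messages, such that $\Gamma^+>0$ and $\Gamma^+\ge1.55\,\Gamma^-$.

Let $f(x)\in\mathbb R^k\subseteq\mathbb R^n$ be the message of mixing state $1$. Apply Borsuk–Ulam to $x\mapsto f(x_+)$ on the $\ell_1$ unit sphere of $\mathbb R^{n+1}$, where $x_+$ is the positive part. We obtain nonnegative $p,q$ with disjoint supports, not both zero, such that $f(p)=f(q)$. Name them so that $q_0=0$. Under both policies, let every mixing state other than state $1$ use $q$.

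- If $\|p\|^2\ge1.55\|q\|^2$, take $(a_1,a_2)=(1,0)$. State $1$ uses $p$ under $\pi^+$ and $q$ under $\pi^-$. Then $\Gamma^+=\|p\|^2>0$ and $\Gamma^-=\|q\|^2$.
- Otherwise, take $(a_1,a_2)=(\frac12,\frac12)$. State $1$ uses $q$ under $\pi^+$ and $p$ under $\pi^-$. Then $\Gamma^+=\|q\|^2>0$ and $\Gamma^-=(\|p\|^2+\|q\|^2)/4$, so $\Gamma^+/\Gamma^->4/2.55>1.55$.

In both cases, (7) and (8) show that layer $h-2$ is $\frac32\lambda$-ambiguous. ∎

### A.5 Proof of Lemma 3

The pairs $(R^h_s,P^h_s)$ for $s\in[n]$ and the vector $V^{h+1}$ are mutually independent. The law of total variance, conditioned on $(R^h_s,P^h_s)$, gives (1).

Conditioned on $V^{h+1}$, the values $V^h_s$ are independent with means $\bar R^h_s+\bar P^h_s\cdot V^{h+1}$. Hence the covariance matrices satisfy
$$C^h=\bar P^hC^{h+1}(\bar P^h)^\top+\operatorname{diag}(w),\qquad w_s=\mathbb E\big[\mathbb D[V^h_s\mid V^{h+1}]\big]\in[0,v^h_s].\tag{9}$$
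Thus $D_h(p)=D_{h+1}(p\bar P^h)+\sum_sp_s^2w_s$. This gives the upper bound in (2) and the second lower bound.

By (9) and backward induction, all entries of $C^h$ are nonnegative. Dropping the off-diagonal terms of $p^\top C^hp$ gives the first lower bound. ∎

### A.6 Proof of Theorem 3

Continuity is immediate from (3). Put $c=\sqrt n$. We prove by backward induction that
$$D_h\le\Phi_h\le(8c)^{H+1-h}D_h\quad\text{on }\mathbb R^n_+ .$$
For $h=H+1$, all three expressions vanish. Assume the claim for $h+1$, and put $\gamma=(8c)^{H-h}$. By (1),
$$v^h_s\le\hat U^h_s\le\gamma v^h_s.\tag{10}$$
Fix $p\ge0$, and write $p'=p\bar P^h$ and $a_s=\Phi_{h+1}(\bar P^h_s)$.

**Lower inequality.** The function $\sqrt{D_{h+1}}$ is a seminorm, and $D_{h+1}(\bar P^h_s)\le a_s\le W^h_s/c$. Thus
$$D_{h+1}(p')\le\frac1c\Big(\sum_sp_s\sqrt{W^h_s}\Big)^2 .$$
Also $v^h_s\le W^h_s$. The upper bound in (2) now gives $D_h(p)\le\Phi_h(p)$.

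**Upper inequality.** Since $\Phi_{h+1}$ is convex, $a_s\le\hat U^h_s$. By (10) and (2),
$$\sum_sp_s^2W^h_s\le(1+c)\gamma D_h(p),\qquad \sum_sp_s\sqrt{\hat U^h_s}\le c\sqrt{\gamma D_h(p)},$$
where the second bound uses Cauchy–Schwarz.

Let $\ell(x)=\sum_tx_t\sqrt{W^{h+1}_t}$. On $\mathbb R^n_+$ we have $\ell^2\le c\,\Phi_{h+1}\le(c+1)\ell^2$. Linearity of $\ell$, the induction hypothesis and (2) give
$$\sum_sp_s\sqrt{ca_s}\le\sqrt{c+1}\,\ell(p')\le\sqrt{c(c+1)\Phi_{h+1}(p')}\le\sqrt{c(c+1)\gamma D_h(p)} .$$
Since $\sqrt{W^h_s}\le\sqrt{\hat U^h_s}+\sqrt{ca_s}$, we conclude that
$$\Phi_h(p)\le\Big(1+c+\big(\sqrt c+\sqrt{c+1}\big)^2\Big)\gamma D_h(p)\le(5c+3)\gamma D_h(p)\le8c\gamma D_h(p).$$
This completes the induction. By (10), the ratio is at most $(8c)^{H-1}$. ∎

### A.7 Proof of Theorem 4

Continuity is immediate from (4).

**Validity.** Assume $\Psi_{h+1}\ge D_{h+1}$ on $\mathbb R^n_+$, which holds for $h=H$. Then (1) gives $(\sigma^h_s)^2\ge v^h_s$. For $p\ge0$ and $p'=p\bar P^h$,
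$$\sum_sp_sz^h_s=\sum_tp'_tz^{h+1}_t+\sum_tp'_t\sigma^{h+1}_te_{B(t)}.\tag{11}$$
All vectors on the right are nonnegative. Hence the squared norm of (11) is at least $\Psi_{h+1}(p')\ge D_{h+1}(p')$. By (2), $\Psi_h(p)\ge D_h(p)$, which completes the induction.

**Ratio.** Define the nondecreasing sequence
$$\rho_1=1,\qquad \rho_{j+1}=\rho_j+m\Big(\sum_{i=1}^{j-1}\sqrt{\rho_i}\Big)^2 .$$
We claim that $(\sigma^l_s)^2\le\rho_{H-l+1}v^l_s$ for all $l,s$. This holds for $l=H$. Assume it for all $l\ge h$, and put $j=H-h+1$.

For $p\ge0$, define $p^h=p$ and $p^{l+1}=p^l\bar P^l$. Iterating (11) gives
$$\sum_sp_sz^h_s=\sum_{l=h+1}^Hy^l,\qquad y^l=\sum_tp^l_t\sigma^l_te_{B(t)} .$$
Cauchy–Schwarz within each block and repeated use of (2) give
$$\|y^l\|^2\le m\sum_t(p^l_t\sigma^l_t)^2\le m\rho_{H-l+1}D_l(p^l)\le m\rho_{H-l+1}D_h(p).$$
Similarly, $\sum_s(p_s\sigma^h_s)^2\le\rho_jD_h(p)$. The triangle inequality now yields $\Psi_h(p)\le\rho_{j+1}D_h(p)$. By (1), the claim follows for layer $h-1$.

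Next, put $M=16m$. We show that $\rho_{2j+2}\le M^j$, starting from $\rho_2=1$. If this holds for all smaller $j$, then $\sqrt M\ge4$ gives
$$\sum_{i=1}^{2j}\sqrt{\rho_i}\le2\sum_{i=0}^{j-1}M^{i/2}\le\frac83M^{(j-1)/2}.$$
Applying the recursion twice,
$$\rho_{2j+2}\le\Big(1+\frac{128m}{9}\Big)M^{j-1}\le M^j .$$
Since $H\le2L+2$, the ratio is at most $\rho_H\le(16m)^L$.

For $2\le k\le n$, we have $m\le3n/k$ and $28(k+1)\le42k$. Together with Theorems 1 and 2, this gives the bounds on $\rho^*$. ∎

## B Extensions

### B.1 Beta Posteriors

Keep the last layer of $\mathcal P_{n,H}$. Going backward from it, repeat a pattern of two mixing layers and one gate layer. Each gate state now has one action. It leads to state $1$ with probability $\xi_i\sim\mathrm{Beta}(1/n,1)$, and otherwise terminates.

In the first mixing layer of each repetition, choose the two policies by Lemma 2, as in Appendix A.3. In the second, let both policies be uniform on $J$ at every state, so that every state has value $X^\pm$. The gate layer then has covariance
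$$\mathbb D[\xi_1]\,\mathbb D[X^\pm]\,(\mathrm{Id}+\theta\mathbf 1\mathbf 1^\top),\qquad \theta=\frac{\bar\xi_1^{\,2}}{\mathbb D[\xi_1]}=\frac1n\Big(2+\frac1n\Big)\le\frac3n .$$
The messages agree in every layer. Each repetition multiplies the ratio of the two variances by at least
$$\frac{1/(4(k+1))}{6/n+3/n}=\frac{n}{36(k+1)} .$$
The second mixing layer of repetition $j$ is layer $H-3j+1$, and its estimates agree under the two policies. Taking $j=\lfloor H/3\rfloor$ proves the bound. ∎

### B.2 Finite Precision

Run (4), rounding each nonzero entry of each message up to a power of two. The update is nondecreasing in the incoming messages. Multiplying all of them by $\lambda\ge1$ multiplies each outgoing entry by at most $\lambda$. By induction, each rounded entry lies between its unrounded value and $2^H$ times that value. The estimates thus remain valid, with ratio at most $4^H(16m)^L\le(4096m)^L$.

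Now take $\mathcal P_{n,H}$ and a policy whose nonzero probabilities are at least $1/n$. Put $\kappa=1/(n(n+1))$. Every nonzero mean transition probability into the next layer is at least $\kappa$. By (1) and (2), $v^h_s\ge\kappa\min_tv^{h+1}_t$ for $h<H$, so $\kappa^H\le v^h_s\le1$.

By Theorem 4 and (11), all nonzero rounded entries therefore lie between $\kappa^{2H}$ and $H2^H(16n)^{L/2}$. Their exponents take $O(H\log n)$ values, so $O(\log(nH))$ bits per entry suffice. ∎
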